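# On the Threshold of Training Data Disclosure of Learnware: RKME for High-Dimensional Data with Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *learnware* paradigm, each model is published with a *specification* that should describe it without exposing its training data. The RKME (Reduced Kernel Mean Embedding) specification replaces $n$ records by $m\le n$ weighted synthetic points, and this compression is believed to hide the records. We find the threshold at which this becomes impossible. Our setting has real weights, a Gaussian kernel with parameter $\gamma\gtrsim1/d$, and polynomially many records with $d\to\infty$ independent sub-Gaussian attributes of average variance one. Let $d^{\kappa-1}\ll m\ll d^\kappa$ for an integer $\kappa\ge1$, where $\ll$ means smaller by a fixed power of $d$. If $ne^{-\gamma d}\ll d^\kappa$, then with high probability *every* optimal or near-optimal RKME is essentially a subsample: all but a vanishing fraction of its points are near-copies of distinct records. If $ne^{-\gamma d}\gg d^\kappa$, some near-optimal RKME, built with knowledge of the distribution, stays far from all records and carries vanishing information about each. For $\kappa=1$, nearly all points of every near-optimal RKME move from the records to the population mean as the threshold is crossed.

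## 1 Introduction

The learnware paradigm [Zhou, 2016, Zhou and Tan, 2024] lets users solve new tasks by reusing models that developers have submitted to a dock system. The system never sees the training data. It identifies helpful models through their specifications, most commonly the RKME specification [Wu et al., 2023]. This is a small weighted set of synthetic points whose kernel mean best approximates that of the data.

Lei et al. [2024] asked whether RKME preserves the developer's data. They argued that a deterministic compression loses individual information, that the Gaussian kernel does not reproduce records as the Laplacian kernel does, and that sizes from about $\sqrt n$ upward give a safe range. Their risk bounds improve with the dimension. Their analysis concerns the set of datasets that share a specification, and it leaves a basic question open: *where does the optimizer actually put the synthetic points?*

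The question is difficult because the objective is non-convex and the weights are unbounded. Points that resemble no record can imitate records through large weights that nearly cancel. In this paper, we study it for polynomially many records with $d$ independent sub-Gaussian attributes. The answer depends on the *effective size* $n_\gamma=ne^{-\gamma d}$ and on the consecutive powers $d^{\kappa-1}\ll m\ll d^\kappa$ that enclose $m$. The main contributions are as follows.

- We prove that when $n_\gamma\ll d^\kappa$, every near-optimal RKME consists almost entirely of near-copies of distinct records. This covers every $\gamma\gtrsim1/d$ and includes cases where $m/n$ is polynomially small. No bound on the weights or points, and no uniqueness or stability of the minimizer, is assumed. When $\gamma\asymp1/d$, an explicit linkage attack also identifies almost all $n$ members.

- We prove that this threshold is sharp in the exponent. When $n_\gamma\gg d^\kappa$, a deterministic generator that knows the distribution can be near-optimal, copy no record, and defeat all linkage and inference attacks on targets drawn from that distribution. When moreover $\kappa=1$, almost all points of every near-optimal RKME collapse to the mean.

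## 2 Preliminary

**Submitting stage.** A developer holds records $D=\{x_1,\dots,x_n\}\subset\mathbb R^d$, drawn independently from $\mathcal P$. She publishes $\mathcal R=(\beta_j,z_j)_{j\le m}$, with $\beta_j\in\mathbb R$ and $z_j\in\mathbb R^d$, chosen to minimize

$$\operatorname{err}(\mathcal R)=\Big\|\frac1n\sum_{i=1}^nk(x_i,\cdot)-\sum_{j=1}^m\beta_jk(z_j,\cdot)\Big\|_{\mathcal H},\qquad k(x,z)=e^{-\gamma|x-z|^2}.\tag{1}$$

We write $\mathrm{OPT}_m$ for the infimum of Eq. (1).

**Deploying stage.** The system compares specifications with the user's requirement in the norm of $\mathcal H$. Eq. (1) is therefore the usual measure of search ability.

The following assumption is in force throughout.

**Assumption 2.1.** *Fix $\sigma\ge1$, $\varepsilon\in(0,\frac12)$ and an integer $A$. Under $\mathcal P$, the attributes $x^1,\dots,x^d$ are independent and centered, with $\mathbb E\exp((x^a)^2/\sigma^2)\le2$. Their variances $v_a$ sum to $d$. Moreover, $m\le n\le d^A$ and $\gamma\ge\varepsilon/d$.*

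This includes uniform $\pm1$ attributes. Since Eq. (1) is invariant under rigid motions, it also includes all Gaussians whose covariance has trace $d$ and bounded spectrum. Both the median heuristic $\gamma\asymp1/d$ and a fixed $\gamma$ are allowed.

So as not to rely on the infimum being attained, we allow a small tolerance.

**Definition 2.2** (Near-optimal specification). *Fix $\alpha>0$ and let $m'=\lceil(1-d^{-\alpha})m\rceil$. A specification with $m$ points is* $\alpha$-optimal *if*
$$\operatorname{err}(\mathcal R)^2\le\mathrm{OPT}_{m'}^2+d^{-\alpha}m/n^2.$$

Roughly, such a specification wastes only a vanishing fraction of its points. One always exists, and every exact minimizer qualifies.

Constants $c,C>0$ depend only on $\sigma,\varepsilon,A,\alpha$, and $d$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-M})$ for every fixed $M$. All proofs are in Appendix C.

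## 3 Specification contains original data below the threshold

**Quantifying approach.** Any two records are at distance about $\sqrt{2d}$, so we measure closeness on that scale.

**Definition 3.1** (Copy). *A specification* $\delta$-copies *the record $x_i$ if $|z_j-x_i|\le\delta\sqrt d$ for some $j$.*

For small $\delta$, one point copies at most one record. For $\pm1$ attributes, rounding that point recovers all but a fraction $\delta^2$ of the record.

**Technical overview.** Eq. (1) asks for one low-rank approximation to all moment tensors of the data at once. The moments of degree at most $\kappa$ can be matched with $O(d^{\kappa-1})$ points. The question is how the remaining points are spent. Copying a record lowers $n^2\operatorname{err}^2$ by a constant. Fitting the population moment of degree $2\kappa$ lowers it by about $(n_\gamma/d^\kappa)^2$ per point. The threshold is where these gains meet.

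Below the threshold, we show that no other use of a point beats copying (Lemmas C.2 and C.5). Hence the high moments of the specification are close to those of a subsample. The main step is to pass from moments to points despite unbounded weights. We represent the points as eigenvalues of a matrix of polynomial norm, and locate them by Weyl's inequality (Lemmas C.3 and C.4).

### 3.1 Consistency risk evaluation

**Theorem 3.2** (Forced copying). *Let $\kappa\ge1$ be an integer, and suppose that*
$$m\ge d^{\kappa-1+\varepsilon},\qquad n_\gamma=ne^{-\gamma d}\le d^{\kappa-\varepsilon}.$$
*Then w.o.p. every $\alpha$-optimal specification $d^{-c}$-copies at least $(1-d^{-c})m$ distinct records.*

The statement holds for all $\alpha$-optimal specifications simultaneously. It therefore applies to any generator that reaches this accuracy, even one that is randomized or knows $\mathcal P$. Taking $\kappa=1$ and $\varepsilon/2$ in place of $\varepsilon$ gives the following.

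**Corollary 3.3.** *Let $m=\lceil\sqrt n\rceil$ and $n\ge d^\varepsilon$. The conclusion of Theorem 3.2 holds if $n\le d^{1-\varepsilon}$. It also holds for all $n\le d^A$ if $\gamma$ is a fixed constant.*

**Remark.** Lei et al. [2024] consider exact coincidences, and tolerances of order $1/n$. Theorem 3.2 shows that excluding these does not prevent disclosure. It also shows that an analytic kernel can copy.

### 3.2 Linkability risk evaluation

With the median heuristic, even the records that are not copied can be linked to the specification.

**Theorem 3.4** (Linkage attack). *In the setting of Theorem 3.2, suppose also that $\gamma\le1/(\varepsilon d)$. There is a test, using only $(\mathcal R,n,\gamma,\kappa)$ and $O(md)$ operations, with the following property. W.o.p., for every $\alpha$-optimal $\mathcal R$, it accepts at least $(1-d^{-c})n$ records of $D$, and it accepts a fresh draw from $\mathcal P$ with probability at most $d^{-c}$.*

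The linkage advantage thus tends to one. In particular, the linkage bound stated for $m\le n/2$ in Lei et al. [2024, Corollary 4.5] cannot hold against all adversaries.

### 3.3 Data preservation and search ability

The copies are not needed to reach accuracy $n^{-1/2}$, the order of the sampling error of the empirical embedding.

**Corollary 3.5.** *In the setting of Theorem 3.2, w.o.p. some specification with at most $Cd^{\kappa-1}$ points, all within distance one of the population mean, has error at most $2/\sqrt n$.*

## 4 Specification can defend data inference above the threshold

**Quantifying approach.** We use the mutual information $I(x_i;\mathcal R)$. Let $x$ be a fresh draw from $\mathcal P$. By Pinsker's inequality, the laws of $(x_i,\mathcal R)$ and $(x,\mathcal R)$ are within total variation distance $\sqrt{I(x_i;\mathcal R)/2}$. This bounds the advantage of every linkage or attribute inference attack that uses $\mathcal R$ and $\mathcal P$ against a target drawn from $\mathcal P$.

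### 4.1 Inference risk evaluation

**Theorem 4.1** (Copying is avoidable). *Let $\kappa\ge1$ be an integer, and suppose that*
$$d^{\kappa-1+\varepsilon}\le m\le d^{\kappa-\varepsilon},\qquad n_\gamma\ge d^{\kappa+\varepsilon}.$$
*There is a deterministic generator $D\mapsto\mathcal R$, depending on $\mathcal P$, such that:*

1. *w.o.p. $\mathcal R$ is $(\varepsilon/4)$-optimal;*
2. *w.o.p. $|z_j-x_i|\ge(1-d^{-c})\sqrt d$ for all $i,j$;*
3. *$I(x_i;\mathcal R)\le Cd^\kappa(\log d)/n\le Cd^{-\varepsilon}\log d$ for all $i$.*

Theorem 3.2 holds for every fixed $\alpha$, including $\varepsilon/4$. Hence, away from the boundaries, near-optimality is compatible with data preservation exactly when an integer power of $d$ lies above $m$ and below $n_\gamma$.

### 4.2 Consistency risk evaluation

For $m\ll d$, we can describe all near-optimal specifications on this side of the threshold as well.

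**Theorem 4.2** (Collapse). *Suppose that $d^\varepsilon\le m\le d^{1-\varepsilon}$ and $n_\gamma\ge d^{1+\varepsilon}$. Then w.o.p. every $\alpha$-optimal specification has at least $(1-d^{-c})m$ points with $|z_j|\le d^{-c}\sqrt d$.*

## 5 Discussion

The compression ratio does not determine whether copying is forced. Take $\gamma=1/d$. With $n=d^{1.9}$ and $m=d^{1.1}$, almost every point must be a copy. With $n=d^{2.1}$ and $m=d^{1.9}$, the compression is much weaker, yet no point need be one.

The results have four limitations.

- They are asymptotic, with unoptimized exponents, and they leave out the boundary cases.
- They require independent attributes in some orthonormal basis, and do not cover data near a low-dimensional manifold.
- They concern near-global minimizers of Eq. (1) with real weights. Early stopping and sign constraints give different mechanisms.
- For $\kappa\ge2$, Theorem 4.1 is an existence result. It does not say that the exact minimizer is safe, and its generator is not claimed to be efficient.

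## 6 Concluding remarks

For high-dimensional data with independent attributes, this paper locates the threshold at which an accurate Gaussian RKME must disclose records. Below it, the optimizer fits a few moments and spends almost all its points on copies. Above it, the population offers better uses for the points, and disclosure can be avoided. The size of a specification should therefore be chosen with regard to the dimension and the bandwidth, as well as the sample size.

# A Related work

## A.1 Related work of learnware

Lei et al. [2024] formulated the consistency, linkage and inference risks of RKME. A later study [SF, 2026] bounds the additional risk that a specification brings to a published model, using a stability analysis of the generator. Both works seek upper bounds on risk. Neither describes the minimizers of Eq. (1) in high dimension.

## A.2 Related work of privacy and approximation

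Dong et al. [2022] proposed that dataset condensation gives privacy for free. Carlini et al. [2022] disputed this, and H. Chen et al. [2026] give empirical attacks. Brown et al. [2021] and Attias et al. [2024] construct learning problems in which accuracy forces information about the records into the output. In Theorem 3.2, the published points themselves approximate the records. The test in Theorem 3.4 is a higher-degree form of the tracing attack of Dwork et al. [2015].

Steps at integer powers of $d$ are known in kernel regression [Ghorbani et al., 2021]. Biroli and Mézard [2024] study when single records dominate a kernel density estimate. Distribution matching with a quadratic kernel performs principal component analysis [DM, 2026], which is also the mechanism behind Theorem 4.2.

The closest structural precedent is Şimşek et al. [2023]. For small erf networks fitting an orthonormal teacher, they prove that "copy-average" configurations are critical points, and they observe them empirically. Robust uniqueness theorems for tensors [Bhaskara et al., 2014] require bounded decompositions. Decomposition algorithms [Ma et al., 2016] recover components, but do not describe all good approximations of smaller rank.

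We borrow three proof devices. The decoupling in Lemma C.1 follows Vershynin [2012]. Lemma C.3 uses the companion realization from linear systems theory, and compares eigenvalues with singular values through logarithms, as is done for non-Hermitian random matrices.

# B Background

## B.1 Notations

The symbol $\eta$ denotes a quantity $d^{-c}$ whose exponent may shrink from line to line. We write $|\cdot|$ for Euclidean, Frobenius and auxiliary Hilbert norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

For deterministic $Y$, we write $X\prec Y$ if $\|X\|_p=O(d^\delta Y)$ for all fixed $p$ and $\delta>0$. This implies $|X|\le d^\delta Y$ w.o.p. for every fixed $\delta>0$. The relation is preserved by products, conditional expectations, and sums or maxima of polynomially many uniformly bounded terms.

Vectors $y_i$ are *nearly orthonormal* if their Gram matrix is within $\eta$ of the identity in operator norm. Then $|\sum_ia_i\otimes y_i|^2=(1\pm\eta)\sum_i|a_i|^2$ for any vectors $a_i$, and Bessel's inequality holds up to a factor $1+\eta$.

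Put $u_i=x_i/\sqrt d$, $w_j=z_j/\sqrt d$, $b_j=n\beta_j$, $\lambda=2\gamma d$ and $L=3A+3$, so that $nd^{-L/3}\le1/d$. By (T1) below, w.o.p.

$$|\langle u_i,u_{i'}\rangle-\delta_{ii'}|\le d^{-1/3}\quad\text{for all }i,i'.\tag{2}$$

On this event, the vectors $u_i^{\otimes r}$ are nearly orthonormal for each fixed $r\ge L$.

**Moment form of RKME.** Let $p_\ell=e^{-\lambda}\lambda^\ell/\ell!$ and $\omega(w)=e^{\lambda(1-|w|^2)/2}$. Let $\mathcal F$ be the Hilbert space of sequences $X=(X_\ell)_{\ell\ge0}$ of symmetric tensors of order $\ell$, with $\|X\|^2=\sum_\ell p_\ell|X_\ell|^2$. Define

$$\varphi(w)=\varphi_\lambda(w)=\omega(w)\,(w^{\otimes\ell})_{\ell\ge0}.$$

Then $\langle\varphi(u),\varphi(w)\rangle=e^{-\lambda|u-w|^2/2}$, and so

$$n\operatorname{err}(\mathcal R)=\|T-S\|,\qquad T=\sum_i\varphi(u_i),\quad S=\sum_jb_j\varphi(w_j).$$

We have $\|T\|\le n$, and $\|S\|\le3n$ for an $\alpha$-optimal specification.

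Let $\Sigma_t$ be the set of linear combinations of $t$ vectors $\varphi(w)$. Define the seminorm $\|X\|_{(t)}=\sup\{\langle X,Y\rangle:Y\in\Sigma_t,\ \|Y\|\le1\}$. Since $\Sigma_t$ is a cone,

$$\operatorname{dist}(X,\Sigma_t)^2=\|X\|^2-\|X\|_{(t)}^2.\tag{3}$$

For a single tensor of order $\ell$, define $|\cdot|_{(t)}$ in the same way, using the tensors $\sum_{j\le t}c_jw_j^{\otimes\ell}$, which we call tensors of rank at most $t$. The analogue of Eq. (3) holds for it.

Finally, $G^\circ$ is the tensor $G$ with all entries having a repeated index set to zero, and $u^{\odot r}=(u^{\otimes r})^\circ$.

## B.2 Standard tools

**(T1)** For Hilbert-valued martingale differences and $p\ge2$, $\|\sum Y_i\|_p\le C_p(\sum\|Y_i\|_p^2)^{1/2}$ [Pinelis, 1994]. Induction on $r$, grouping terms by their largest index, gives $\|\langle G,u_1^{\odot r}\rangle\|_p\le C_{p,r}\,d^{-r/2}|G^\circ|$.

**(T2)** For independent positive semidefinite matrices $W_i$ of size at most $M\ge3$, and $p\ge1$, we have [R. Chen et al., 2012, Theorem A.1]
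$$\big\|\,\|\textstyle\sum W_i\|_{\rm op}\big\|_p\le2\|\sum\mathbb EW_i\|_{\rm op}+C_p\log M\,\big\|\max_i\|W_i\|_{\rm op}\big\|_p.$$

**(T3)** Let $\xi$ have independent centered entries satisfying the bound in Assumption 2.1. Then $\xi^\top M\xi\le\mathbb E\xi^\top M\xi+C(|M|\sqrt y+\|M\|_{\rm op}\,y)$ with probability at least $1-2e^{-y}$ [Rudelson and Vershynin, 2013].

**(T4)** Any $M$ real polynomials of degree at most $r$ in $v$ variables realize at most $(CrM)^v$ sign vectors in $\{-,0,+\}^M$ [Warren, 1968, Pollack and Roy, 1993].

**(T5)** A matrix with eigenvalues $g_j$ and singular values $s_j$ satisfies $\sum\log(1+|g_j|^2)\le\sum\log(1+s_j^2)$. This is a case of Weyl's majorant theorem [Bhatia, 1997].

# C Proofs

## C.1 Lemmas

Let $J\subset[d]$ contain each attribute independently with probability $\rho$, independently of the data. Write $u_{iJ}$ for $u_i$ with the attributes outside $J$ set to zero.

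**Lemma C.1.** *Fix $r\ge1$. Let $\rho\in[d^{-1/4},1]$ and $\theta=n/(\rho d)^r$. The Gram matrix $\Gamma$ of the vectors $y_i=\rho^{-r/2}u_{iJ}^{\odot r}$ satisfies $\|\Gamma-I\|_{\rm op}\prec d^{-1/4}+\sqrt\theta+\theta$.*

*Proof.* We have $|u_{iJ}|^2-\rho\prec d^{-1/2}$ and $\max_au_{ia}^2\prec1/d$. Any vector $u$ satisfies

$$|u^{\otimes r}-u^{\odot r}|^2\le r^2|u|^{2r-2}\max_au_a^2.\tag{4}$$

Hence $\Gamma_{ii}-1\prec d^{-1/4}$.

Given $J$, the $y_i$ are independent. By (T1), $\|\mathbb E[y_iy_i^\top\mid J]\|_{\rm op}\le C\theta/n$, and $\Gamma_{ii'}^2\prec\theta/n$ for $i\ne i'$. So (T2) gives $\|\Gamma\|_{\rm op}=\|\sum y_iy_i^\top\|_{\rm op}\prec1+\theta$.

The off-diagonal part of $\Gamma$ is four times the average, over $U\subset[n]$, of its block $\Gamma_{U,U^c}$. Fix $U$, and condition on $J$ and the records outside $U$. The rows of the block are then independent. Their second moment matrices have norm at most $C\|\Gamma_{U^c,U^c}\|_{\rm op}\theta/n$, and their squared lengths are $\prec\theta$. By (T2), $\|\Gamma_{U,U^c}\|_{\rm op}^2\prec\theta(1+\theta)$ uniformly in $U$. Averaging with Minkowski's inequality finishes the proof. $\square$

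The next lemma says that when $n\ll d^{\ell-1}$, a tensor of rank $t$ captures essentially no more than $t$ records.

**Lemma C.2.** *Fix $\ell\ge2$. Let $1\le t\le2d^A$, $\rho\in[d^{-1/4},\frac12]$ and $\theta=n/(\rho d)^{\ell-1}$. Then*
$$\Big|\sum_iu_i^{\odot\ell}\Big|_{(t)}^2\le t(1+X),\qquad X\prec\sqrt\rho+\sqrt\theta+\theta.$$

*Proof.* Take $y_i$ and $\Gamma$ from Lemma C.1 with $r=\ell-1$. For $w\in\mathbb R^J$, let $\Phi(w)=(\langle w^{\otimes r},y_i\rangle)_{i\le n}$. Let $\mathcal V_J$ be the family of subspaces of $\mathbb R^n$ spanned by $t$ values of $\Phi$. With $U_a=(u_{ia})_{i\le n}$ and $P_V$ the orthogonal projection on $V$, put
$$\Xi=\sup_{V\in\mathcal V_J}\sum_{a\notin J}|P_VU_a|^2.$$

**Step 1: $\Xi\le t(1+X')$ with $X'\prec\sqrt\rho$.** Condition on $J$ and on the attributes in $J$. This fixes $\mathcal V_J$ and leaves the $U_a$, $a\notin J$, random.

A member of $\mathcal V_J$ of dimension $s\le t$ has a basis of $s$ values of $\Phi$. By Cramer's rule, the entries of $P_V$ are ratios of polynomials of degree at most $2s\ell$ in $s|J|$ variables, with a positive common denominator. Compare each entry with each multiple of $(nd)^{-2}$ in $[-1,1]$. By (T4), there are at most $d^{Ct(|J|+1)}$ outcomes. Choosing one projection per outcome gives a net $\mathcal N$ with accuracy $1/(nd^2)$ in operator norm, and $\log|\mathcal N|\prec t\rho d$.

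For a fixed projection $P$ of rank at most $t$, the form $\sum_{a\notin J}|PU_a|^2$ has mean at most $t\sum_av_a/d=t$. By (T3), it exceeds $t+C(\sqrt{ty/d}+y/d)$ with probability at most $2e^{-y}$. A union bound makes the largest excess over $\mathcal N$ of order $\prec t\sqrt\rho$. Passing from $\mathcal N$ to $\mathcal V_J$ costs at most $\sum_i|u_i|^2/(nd^2)\prec d^{-2}$.

**Step 2: averaging over $J$.** Let $G=\sum_{j\le t}c_jw_j^{\otimes\ell}$. It may depend on the data, but not on $J$. For $a\notin J$, let $G_a$ be the slice of $G^\circ$ with first index $a$ and all other indices in $J$. Put $Y_a=(\langle G_a,y_i\rangle)_{i\le n}$. Then
$$Y_a=\sum_jc_jw_{ja}\Phi(w_{jJ}),$$
so all the $Y_a$ lie in one member of $\mathcal V_J$. Also $|Y_a|^2\le\|\Gamma\|_{\rm op}|G_a|^2$.

A tuple of distinct indices has its first index outside $J$ and the others inside with probability $\pi=(1-\rho)\rho^r$. Using Cauchy–Schwarz twice,

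$$\pi\sum_i\langle G,u_i^{\odot\ell}\rangle=\rho^{r/2}\,\mathbb E_J\sum_{a\notin J}\langle U_a,Y_a\rangle\le\rho^{r/2}\big(\mathbb E_J\,\Xi\|\Gamma\|_{\rm op}\big)^{1/2}\big(\pi|G^\circ|^2\big)^{1/2}.$$

Thus $|\sum_iu_i^{\odot\ell}|_{(t)}^2\le(1-\rho)^{-1}\mathbb E_J\,\Xi\|\Gamma\|_{\rm op}$. Step 1 and Lemma C.1 conclude. $\square$

The next two lemmas pass from moments to points. They place no bound on the individual summands.

**Lemma C.3.** *Let $g_1,\dots,g_m$ be real numbers, let $V_1,\dots,V_m$ be real $s\times s$ matrices of rank at most one, and put $H_r=\sum_jg_j^rV_j$. Let $K\ge\max(m,10)$, $\delta\ge1/K$ and $(1-\delta)m\le s\le m$. Suppose that, for a diagonal matrix $\Lambda$,*
$$\|H_r\|_{\rm op}\le K^{r+1}\ \ (0\le r\le m),\qquad|H_0-I|^2\le\delta m,\qquad|H_1-\Lambda|^2\le\delta m.$$
*Then, with an absolute constant $C$,*
$$\sum_j\log\big(1+\min(g_j^2,K)\big)\le\sum_i\log(1+\Lambda_{ii}^2)+C\delta^{1/3}m\log K.$$

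*Proof.* We may assume $\delta\le10^{-6}$, since otherwise the claim is trivial.

**Step 1: removing very large $g_j$.** Call $j$ *small* if $|g_j|\le K^{10}$, and let $m_1$ be the number of small indices. Let $\pi(t)=\prod_{j\text{ not small}}(1-t/g_j)=\sum_a\pi_at^a$. Then $\pi_0=1$ and $|\pi_a|\le K^{-9a}$. For $r\le m_1$, put
$$H_r'=\sum_{j\text{ small}}\pi(g_j)g_j^rV_j=\sum_{a\le m-m_1}\pi_aH_{r+a}.$$
Then $\|H_r'-H_r\|_{\rm op}\le2K^{r-7}$. In particular $H_0'\ne0$, so $m_1\ge1$.

**Step 2: a matrix with eigenvalues $g_j$.** For small $j$, let $\tau_j=g_j/K^{11}$ and $\mathbf t_j=(1,\tau_j,\dots,\tau_j^{m_1-1})^\top$. Let $\mathsf C$ be the companion matrix of $\prod_{j\text{ small}}(t-\tau_j)$, so that $\mathsf C\mathbf t_j=\tau_j\mathbf t_j$. Since $|\tau_j|\le1/m$, the non-leading coefficients of this polynomial have absolute sum at most $2$. Hence $\|\mathsf C\|_{\rm op}\le3$.

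Let $\mathcal V\subset\mathbb R^{m_1}\otimes\mathbb R^s$ be the sum of the ranges of the matrices $\mathbf t_j\otimes V_j$. Let $M$ be the restriction of $K^{11}\mathsf C\otimes I$ to $\mathcal V$. Each of these ranges has dimension at most one, and $M$ acts on it as multiplication by $g_j$. So $\dim\mathcal V\le m$, and the eigenvalues of $M$ form a sub-multiset of the $g_j$.

Define $Z=\sum_{j\text{ small}}\pi(g_j)\,\mathbf t_j\otimes V_j$, a map from $\mathbb R^s$ to $\mathcal V$. For $0\le r<m_1$, the $r$-th blocks of $Z$ and $MZ$ are $K^{-11r}H_r'$ and $K^{-11r}H_{r+1}'$. Let $\iota$ embed $\mathbb R^s$ as block $0$. Step 1 and the hypotheses give
$$|Z-\iota|\le2\sqrt{\delta m},\qquad|MZ-\iota\Lambda|\le2\sqrt{\delta m}.$$

**Step 3: singular values.** Each of these two differences has at most $4\delta^{1/3}m$ singular values above $\delta^{1/3}$. So both have norm at most $\delta^{1/3}$ on a subspace $Y\subset\mathbb R^s$ of dimension $m-m_0$, where $m_0\le9\delta^{1/3}m$. For $y\in Y$,
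$$|Zy|\ge(1-\delta^{1/3})|y|,\qquad|MZy|\le|\Lambda y|+\delta^{1/3}|y|.$$
The min–max principle gives
$$s_{m_0+i}(M)\le\frac{s_i(\Lambda)+\delta^{1/3}}{1-\delta^{1/3}}\qquad(i\ge1).$$
The first $m_0$ singular values are at most $3K^{11}$. Now apply (T5), noting that $t\mapsto\log(1+t^2)$ is $1$-Lipschitz. Since $\dim\mathcal V\ge\dim Y$, at most $m_0$ of the $g_j$ are missing from the spectrum of $M$. Each of them contributes at most $\log(1+K)$. $\square$

**Lemma C.4.** *Assume Eq. (2). Let $\mathcal I\subset[n]$ satisfy $(1-\eta)m\le|\mathcal I|\le m$. Let $\psi$ map $\mathbb R^d$ into a Hilbert space, with the $\psi(u_i)$ nearly orthonormal. Put*
$$Z_r=\sum_{j\le m}b_j\psi(w_j)\otimes w_j^{\otimes r},\qquad\Delta_r=Z_r-\sum_{i\in\mathcal I}\psi(u_i)\otimes u_i^{\otimes r}.$$
*Suppose that $|\Delta_r|^2\le\eta m$ for $r\le3L$, and $|Z_r|\le d^{C(r+1)}$ for $r\le3Lm$. Then, with a smaller exponent in $\eta$, all but $\eta m$ of the $u_i$, $i\in\mathcal I$, lie within $\eta$ of some $w_j$.*

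*Proof.* For a polynomial $g(w)=\sum_r\langle G_r,w^{\otimes r}\rangle$, define the $\mathcal I\times\mathcal I$ matrix

$$\mathcal M[g]_{ii'}=\sum_jb_jg(w_j)\langle\psi(u_i),\psi(w_j)\rangle\langle u_{i'},w_j\rangle^L=\sum_r\langle Z_{L+r},\psi(u_i)\otimes u_{i'}^{\otimes L}\otimes G_r\rangle.$$

The matrices $H_r=\mathcal M[g^r]$ have the form required in Lemma C.3, with $g_j=g(w_j)$. Suppose that $\deg g\le2L$ and $\sum_r|G_r|\le d^C$. Since this sum of norms is submultiplicative, the bound on $Z_r$ gives $\|H_r\|_{\rm op}\le K^{r+1}$ for $r\le m$, with $K$ a fixed power of $d$.

Let $\Gamma_1,\Gamma_2$ be the Gram matrices of the $\psi(u_i)$ and of the $u_i^{\otimes L}$, $i\in\mathcal I$. Let $\Delta[G]$ denote contraction of the last indices of $\Delta$ with $G$. Bessel's inequality gives

$$\big|\mathcal M[g]-\Gamma_1\operatorname{diag}(g(u_i))\Gamma_2\big|\le2\sum_r|\Delta_{L+r}[G_r]|.\tag{5}$$

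In particular, $|\mathcal M[1]-I|^2\le\eta m$.

We use two random polynomials. For both, Bessel's inequality shows that $\mathbb E\langle G_r,Y\rangle^2\le C|Y|^2$ for every tensor $Y$. So for both, the right side of Eq. (5) has second moment at most $\eta m$.

**Step 1: a point correlated with a record is close to it.** With independent standard Gaussian vectors $\xi_i$, let
$$g(w)=\sum_{i\in\mathcal I}\langle u_i,w\rangle^L\langle\xi_i,w-u_i\rangle,\qquad\Psi(w)=\mathbb Eg(w)^2=\sum_{i\in\mathcal I}\langle u_i,w\rangle^{2L}|w-u_i|^2.$$
By Eq. (2), $\Psi(u_i)\le1/d$. So Eq. (5) gives $\mathbb E|\mathcal M[g]|^2\le\eta m$. By Markov's inequality, Lemma C.3 applies with $\Lambda=0$ with probability at least $1-\eta$. It yields $\sum_j\min(g(w_j)^2,1)\le\eta m$. Each $g(w_j)$ is a centered Gaussian, so taking expectations gives

$$\sum_j\min(\Psi(w_j),1)\le\tau^4m\quad\text{for some }\tau=d^{-c}.\tag{6}$$

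**Step 2: few records are missed.** Let $\mathcal I'$ consist of the $i\in\mathcal I$ with no $w_j$ within $\tau$ of $u_i$. With independent random signs $\epsilon_i$, let
$$h(w)=\sum_{i\in\mathcal I'}\epsilon_i\langle u_i,w\rangle^{2L}.$$
By Eqs. (2) and (5), some choice of signs satisfies $|\mathcal M[h]-\operatorname{diag}(\epsilon_i\mathbb I_{i\in\mathcal I'})|^2\le\eta m$. Reversing all signs if necessary, at least half of them are $+1$.

Apply Lemma C.3 to $g=3(h-1)$. The entries of $\Lambda$ are $-3$ outside $\mathcal I'$. On $\mathcal I'$ they are $0$ or $-6$, and at least half are $0$. So the right side of Lemma C.3 is at most
$$(m-|\mathcal I'|)\log10+\tfrac12|\mathcal I'|\log37+\eta m.$$
By the definition of $\mathcal I'$, we have $|h(w_j)|\le\Psi(w_j)/\tau^2$. Together with Eq. (6), this shows that the left side is at least
$$\sum_j\big(\log10-3\min(|h(w_j)|,1)\big)\ge m\log10-3\tau^2m.$$
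Since $\sqrt{37}<10$, we obtain $|\mathcal I'|\le\eta m$. $\square$

**Decomposition of the embedding.** From now on, $m\ge d^{\kappa-1+\varepsilon}$, so that $\kappa\le A$. Put
$$B=n_\gamma/d^\kappa.$$
Call the kernel *wide* if $\lambda\le2L\log d$, and *narrow* otherwise. For a wide kernel, a degree $\ell$ is *low* if $\ell\le\kappa$, *middle* if $\kappa<\ell<3L$, and *high* otherwise. For a narrow kernel, all degrees are high.

For a middle degree, write
$$T_\ell=\mathbb ET_\ell+N_\ell+E_\ell,\qquad N_\ell=\sum_iu_i^{\odot\ell},\qquad\mathbb ET_\ell=F_\ell+Q_\ell.$$
Here $E_\ell$ is the remainder, and $F_\ell$ keeps the entries of $\mathbb ET_\ell$ with at most $\kappa-1$ distinct indices. Put $F_\ell=T_\ell$ in low degrees, and let $H$ be the high part of $T$. With all other components zero,

$$T=F+R,\qquad R=Q+N+E+H.$$

Let $\mathcal F_0$ be the space of sequences that vanish in high degrees, and whose middle components are supported on entries with at most $\kappa-1$ distinct indices. Thus $F\in\mathcal F_0$. For a narrow kernel, $R=H=T$, and we set $q=0$ below.

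**Lemma C.5.** *Let the kernel be wide.*

*(a) $\mathcal F_0\subset\overline{\Sigma_q}$ for some $q\le Cd^{\kappa-1}$, using points arbitrarily close to $0$.*

*(b) For every middle degree, $p_\ell n/d^\kappa\prec B$, and*
$$\sqrt{p_\ell}\,|Q_\ell|_{(2m)}\prec\sqrt m\,n_\gamma d^{-\max(\kappa,\ell/2)}\le B\sqrt m,\qquad p_\ell|Q_\ell|^2\prec nB,\qquad|E_\ell|^2\prec n/d.$$
*In particular, $p_\ell|E_\ell|^2\prec mB$. The same bounds hold for any fixed subsample, with its size in place of $n$.*

*Proof.* (a) The symmetrization of $y_1\otimes\dots\otimes y_\ell$, placed in degree $\ell$, equals $\frac1{\ell!}\partial_{y_1}\cdots\partial_{y_\ell}(\varphi/\omega)(0)$. It is therefore a limit of difference quotients on $2^\ell$ points. A symmetric tensor of order $1\le\ell\le\kappa$ is a sum of $d^{\ell-1}$ such terms. A middle component of an element of $\mathcal F_0$ has only $O(d^{\kappa-1})$ nonzero entries.

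(b) For $\ell<3L$, we have $ce^{-\lambda}\le p_\ell\prec e^{-\lambda}$. So $p_\ell n\le\sqrt{p_\ell}\,n\prec n_\gamma$.

The entry of $\mathbb ET_\ell$ in which each attribute $a$ occurs $\nu_a$ times equals

$$nd^{-\ell/2}\prod_a\mathbb E\big[(x^a)^{\nu_a}e^{\gamma(v_a-(x^a)^2)}\big].\tag{7}$$

Here $\gamma\le L(\log d)/d$. A factor is $1+O(\gamma^2)$ if $\nu_a=0$, and $\mathbb E(x^a)^{\nu_a}+O(\gamma)$ otherwise. In particular, it is $O(\gamma)$ if $\nu_a=1$.

Split $Q_\ell$ according to which positions carry equal indices. Consider a pattern with $s$ singletons and $t$ larger blocks, so that $s+t\ge\kappa$ and $\ell\ge s+2t$. It has at most $d^{s+t}$ entries, each $\prec nd^{-\ell/2-s}$. This gives $|Q_\ell|^2\prec n^2d^{-\kappa}$.

Next, flatten this part into a matrix whose rows are indexed by one position from each larger block. The rows have disjoint supports, each of size at most $d^s$. So the operator norm is $\prec nd^{-(\ell+s)/2}\le nd^{-\max(\kappa,\ell/2)}$. The same flattening of a tensor $G$ of rank at most $2m$ has nuclear norm at most $\sqrt{2m}\,|G|$. This bounds $|Q_\ell|_{(2m)}$.

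Finally, $E_\ell$ is the centered sum of the independent tensors $\omega(u_i)u_i^{\otimes\ell}-u_i^{\odot\ell}$. We have $\omega(u_i)-1\prec d^{-1/2}$, because $|u_i|^2-1\prec d^{-1/2}$, $\lambda\le2L\log d$ and $\omega\le d^L$. By Eq. (4), each summand has norm $\prec d^{-1/2}$. Now (T1) gives $|E_\ell|^2\prec n/d$. $\square$

Let $\chi(w)$ be the high part of $\varphi(w)$. Let $p_*=\sum_{\ell\text{ high}}p_\ell$, so that $p_*\ge c$.

**Lemma C.6.** *Assume Eq. (2).*

*(a) Up to an isometry, $\chi(w)=f(w)\otimes f(w)\otimes y(w)$, where the families $f(u_i)$ and $y(u_i)/\sqrt{p_*}$ are nearly orthonormal. Moreover, $|\langle\chi(u_i),\chi(u_{i'})\rangle|\le2d^{-L}$ for $i\ne i'$.*

*(b) There is a map $\psi$, with the $\psi(u_i)$ nearly orthonormal, such that for every $r$ the assignment $\chi(w)\mapsto\psi(w)\otimes w^{\otimes r}$ extends to a linear map of squared norm at most $(C(r+1))^{r+1}\log d$.*

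*Proof.* For a wide kernel, let $\ell_0=\max(3L,\lceil\lambda\rceil)$, and take
$$f(w)=w^{\otimes L},\qquad y(w)=\omega(w)\big(\sqrt{p_\ell}\,w^{\otimes(\ell-2L)}\big)_{\ell\ge3L},\qquad\psi(w)=\omega(w)w^{\otimes\ell_0}.$$
At the records, $|f|$ and $|\psi|$ are $1\pm\eta$. Also $|y|^2=p_*\pm\eta$, because $\|\chi(w)\|^2=1-\omega(w)^2\sum_{\ell<3L}p_\ell|w|^{2\ell}$. The map in (b) reads off the component of degree $\ell_0+r$, so its squared norm is at most $1/p_{\ell_0+r}$. Stirling's formula gives $p_{\ell_0}\ge c/\sqrt{1+\lambda}$, and $p_{\ell_0+r}\ge p_{\ell_0}(\lambda/(\ell_0+r))^r$.

For a narrow kernel, use the isometry $\varphi_{\lambda_1+\lambda_2}(w)\mapsto\varphi_{\lambda_1}(w)\otimes\varphi_{\lambda_2}(w)$. Take $f=y=\varphi_{\lambda/3}$ and $\psi(w)=e^{(1-|w|^2)/2}\varphi_{\lambda-1}(w)$. The map in (b) reads off degree $r$ of the second factor of $\varphi_{\lambda-1}\otimes\varphi_1$. Its squared norm is at most $e\,r!$.

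In both cases, Eq. (2) bounds the inner products between distinct records by $2d^{-L/3}$ for $f$, $y$ and $\psi$, and by $2d^{-L}$ for $\chi$. Since $nd^{-L/3}\le1/d$, the families are nearly orthonormal. $\square$

We record one consequence. Given $S\in\Sigma_t$, let $P$ project onto the span of its vectors $f(w_j)$. The projection $\Pi=P\otimes P\otimes I$ fixes the high part $S^{\rm hi}$ of $S$. With $\vartheta_i=|Pf(u_i)|^2/|f(u_i)|^2\in[0,1]$, Lemma C.6(a) gives

$$\sum_i\vartheta_i\le(1+\eta)t,\qquad\|\Pi H\|^2\le(p_*+\eta)\sum_i\vartheta_i^2.\tag{8}$$

In particular, $\|H\|_{(t)}^2\le2t$.

## C.2 Proof of Theorem 3.2 and Corollary 3.5

*Proof.* Here $B\le d^{-\varepsilon}$ and $q\le\eta m$. Let $p_\circ$ be the sum of $p_\ell$ over the middle degrees. All estimates below hold on one event of overwhelming probability that does not depend on the specification.

**Step 1: the value of copying.** Consider a fixed subsample of size $n'$, with decomposition $T'=F'+R'$. For a middle degree, apply Lemma C.1 with $\rho=1$ and $r=\ell$. There $p_\ell\theta\prec B$, so $p_\ell|N_\ell'|^2=(p_\ell\pm\eta)n'$. With Lemmas C.5(b) and C.6(a), this gives

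$$\|R'\|^2=(p_\circ+p_*\pm\eta)n'.\tag{9}$$

For the whole sample, Eq. (9) gives $\|T-F\|^2\le2n$. With Lemma C.5(a), this proves Corollary 3.5.

Now take the first $n'=m'-q$ records, and let $R''=R-R'$ belong to the others. Then $F+R'=T'+(F-F')\in\overline{\Sigma_{m'}}$. Hence
$$n^2\mathrm{OPT}_{m'}^2\le\|R''\|^2=\|R\|^2-\|R'\|^2-2\langle R',R''\rangle.$$
We claim that $|\langle R',R''\rangle|\le\eta m$.

- In a middle degree, $R_\ell'$ is a limit of tensors of rank at most $2m$, and $p_\ell|R_\ell'|^2\le2m$. So Lemma C.5(b) gives $p_\ell|\langle R_\ell',Q_\ell''+E_\ell''\rangle|\le\eta m$.
- Conditioning on the first $n'$ records and using (T1) gives $p_\ell\langle R_\ell',N_\ell''\rangle\prec\sqrt{mp_\ell n/d^\ell}\prec\sqrt{mB}$.
- The high degrees contribute at most $2mnd^{-L}$.

Therefore every $\alpha$-optimal specification satisfies

$$\|T-S\|^2\le\|R\|^2-(p_\circ+p_*-\eta)m.\tag{10}$$

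**Step 2: the middle degrees allow no more.** Apply Lemma C.2 with $t=m+q$ and $\rho=d^{-\varepsilon/(6L)}$. Since $\kappa\le\ell-1<3L$, we have $p_\ell\theta\prec B\rho^{-3L}\le d^{-\varepsilon/2}$. So $p_\ell|N_\ell|_{(m+q)}^2\le(p_\ell+\eta)m$. By Lemma C.5(b), the same bound holds for $R_\ell$.

Now $T_\ell-S_\ell=R_\ell-(S_\ell-F_\ell)$, and $S_\ell-F_\ell$ is a limit of tensors of rank at most $m+q$. By Eq. (3),

$$p_\ell|T_\ell-S_\ell|^2\ge p_\ell|R_\ell|^2-(p_\ell+\eta)m.\tag{11}$$

**Step 3: the high moments are those of a subsample.** With $\Pi$ as in Eq. (8),
$$\|H-S^{\rm hi}\|^2=\|H\|^2-\|\Pi H\|^2+\|\Pi H-S^{\rm hi}\|^2.$$
Combine this with Eqs. (8), (10) and (11). Writing "lo" for the low part, we get

$$p_*\Big(m-\sum_i\vartheta_i^2\Big)+\|T^{\rm lo}-S^{\rm lo}\|^2+\|\Pi H-S^{\rm hi}\|^2\le\eta m.\tag{12}$$

Recall that $\sum\vartheta_i^2\le\sum\vartheta_i\le(1+\eta)m$. So both squared norms in Eq. (12) are at most $\eta m$. Moreover, $\sum\vartheta_i=(1\pm\eta)m$ and $\sum\vartheta_i(1-\vartheta_i)\le\eta m$.

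It follows that $\mathcal I=\{i:\vartheta_i>\frac12\}$ has size $(1\pm\eta)m$. By Lemma C.6(a),
$$\Big\|\Pi H-\sum_{i\in\mathcal I}\chi(u_i)\Big\|^2\le2\sum_{i\in\mathcal I}(1-\vartheta_i^2)+2\sum_{i\notin\mathcal I}\vartheta_i^2\le\eta m.$$
After discarding at most $\eta m$ indices, we have $|\mathcal I|\le m$ and $\|S^{\rm hi}-\sum_{i\in\mathcal I}\chi(u_i)\|^2\le\eta m$.

**Step 4: from moments to points.** Apply the maps of Lemma C.6(b) to this difference, and also to $S^{\rm hi}$, whose norm is at most $3n$. This gives both hypotheses of Lemma C.4. Its conclusion is the theorem. $\square$

## C.3 Proof of Theorem 3.4

*Proof.* Here the kernel is wide, $p_\kappa\ge c$ and $n\le Cd^{\kappa-\varepsilon}$. For a target $x$, put $u=x/\sqrt d$, and accept if
$$s(x)=\langle S_\kappa,u^{\odot\kappa}\rangle>\tfrac12.$$
Each $\langle w_j^{\otimes\kappa},u^{\odot\kappa}\rangle$ is $\kappa!$ times an elementary symmetric polynomial in the numbers $w_{ja}u_a$. So the score takes $O(md)$ operations.

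By Lemma C.1 with $\rho=1$, the Gram matrix $\Gamma$ of the $u_i^{\odot\kappa}$ is within $\eta$ of the identity. Let $\boldsymbol\omega=(\omega(u_i))_i$, whose entries are $1\pm\eta$. Then $\langle T_\kappa,u_i^{\odot\kappa}\rangle=(\Gamma\boldsymbol\omega)_i$. By Eq. (12), $|S_\kappa-T_\kappa|^2\le\eta m$. Hence $\sum_i(s(x_i)-1)^2\le\eta n$, and all but $\eta n$ records are accepted.

Also $|T_\kappa^\circ|^2=\boldsymbol\omega^\top\Gamma\boldsymbol\omega\le2n$. For a fresh $x$, (T1) gives $\mathbb E_xs(x)^2\le Cd^{-\kappa}|S_\kappa^\circ|^2\le Cd^{-\varepsilon}$. Markov's inequality concludes. $\square$

## C.4 Proof of Theorem 4.1

*Proof.* Here $B\ge d^\varepsilon$, which forces the kernel to be wide. Let $W=N+E+H$. Lemma C.2 with $\rho=\frac12$, Lemma C.5(b) and Eq. (8) show that, with $\zeta=d^{\varepsilon/16}$, w.o.p.

$$\|Q\|_{(2m)}\le\zeta B\sqrt m,\qquad\|W\|_{(2m)}\le\zeta\sqrt{Bm}.\tag{13}$$

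The first bound is deterministic. Take $\alpha=\varepsilon/4$. Since $-F\in\overline{\Sigma_q}$, Eqs. (3) and (13) give

$$n^2\mathrm{OPT}_{m'}^2\ge\|R\|^2-\|R\|_{(m'+q)}^2\ge\|R\|^2-\|Q\|_{(m'+q)}^2-3d^{-3\varepsilon/8}B^2m.\tag{14}$$

**Step 1: points chosen without the data.** Let $\mathcal G(X)=2\langle Q,X\rangle-\|X\|^2$. Its supremum over $\Sigma_t$ is $\|Q\|_{(t)}^2$. Any $X\in\Sigma_{2m}$ with $\mathcal G(X)\ge0$ has $\|X\|\le2\zeta B\sqrt m$. Choose $X^0\in\Sigma_{m'+q}$ with $\mathcal G(X^0)\ge\max(0,\|Q\|_{(m'+q)}^2-1)$.

Since $v_a\le\sigma^2$, at least $d/(2\sigma^2)$ attributes have $v_a\ge\frac12$. For each set $U$ of $\kappa$ such attributes, let $e_U\in\mathcal F$ be the normalized symmetrization of $\bigotimes_{a\in U}e_a^{\otimes2}$, placed in degree $2\kappa$. These vectors are orthonormal and lie in $\overline{\Sigma_{4^\kappa}}$. There are at least $cd^\kappa$ of them. By Eq. (7), $\langle Q,e_U\rangle\ge c_1B$ for a constant $c_1>0$.

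By Bessel's inequality, only $O(\zeta^2m)=o(d^\kappa)$ of them satisfy $\langle X^0,e_U\rangle>c_1B/2$. Choose $\lfloor(m-m'-2q)/4^\kappa\rfloor\ge cd^{-\varepsilon/4}m$ of the others. Add to $X^0$ the projection of $Q-X^0$ on their span. Each raises $\mathcal G$ by at least $c_1^2B^2/4$. By continuity, there is a deterministic $X\in\Sigma_{m-q}$ with
$$\mathcal G(X)\ge\|Q\|_{(m'+q)}^2+cd^{-\varepsilon/4}B^2m.$$
By Eq. (13), $|\langle W,X\rangle|\le2d^{-3\varepsilon/8}B^2m$. Comparing with Eq. (14), w.o.p.
$$\|R-X\|^2=\|R\|^2-\mathcal G(X)-2\langle W,X\rangle\le n^2\mathrm{OPT}_{m'}^2-1.$$
Since $\mathrm{OPT}_{m'}\le1$, this implies $\|R-X\|\le n\,\mathrm{OPT}_{m'}-1/(2n)$.

**Step 2: the generator.** The element $F$ depends on the data only through the $O(d^\kappa)$ entries of $T^{\rm lo}$. These are always bounded by $d^C$, because $\|T\|\le n$. Round them to multiples of $d^{-C}$, so that $F$ moves by at most $1/(4n)$. For each rounded value, use Lemma C.5(a) to fix an element $\tilde F\in\Sigma_q$ within $1/(4n)$ of it, with all points in $|w|\le1/d$.

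Publish $S=X+\tilde F\in\Sigma_m$. Then w.o.p. $\|T-S\|\le n\,\mathrm{OPT}_{m'}$, which proves part 1.

For a deterministic point $w\ne0$, w.o.p. $|u_i-w|^2\ge|u_i|^2-\langle u_i,w/|w|\rangle^2\ge1-\eta$ for all $i$. The same bound holds for all $|w|\le1/d$ by Eq. (2). This proves part 2.

Finally, $\mathcal R$ takes at most $d^{Cd^\kappa}$ values. The records are independent, so $\sum_iI(x_i;\mathcal R)\le I(D;\mathcal R)\le Cd^\kappa\log d$. The generator is symmetric in the records, so the terms of this sum are equal. This proves part 3. $\square$

## C.5 Proof of Theorem 4.2

*Proof.* Here $\kappa=1$ and $q\le C$, and $R$ is the part of $T$ of degree at least $2$. Order the attributes so that $v_1\ge v_2\ge\cdots$. Then $v_m\ge\frac12$.

Let $Q^*$ be the matrix $(n/d)\operatorname{diag}(v_a)$ placed in degree $2$, and let $B_2=\sqrt{p_2}\,n/d\ge cB$. By Eq. (7), $\|Q_2-Q_2^*\|_{\rm op}\le\eta n/d$. With Lemma C.5(b) for $\ell\ge3$, and Eq. (13), we obtain w.o.p.

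$$\|R-Q^*\|_{(2m)}\le\eta B_2\sqrt m.\tag{15}$$

Let $X$ keep the first $m'-q$ diagonal entries of $Q^*$. As $\tau\to0$, the part of degree at least $2$ of
$$\sum_{a\le m'-q}(n/d)\,v_a\tau^{-2}(\varphi/\omega)(\tau e_a)$$
tends to $X$. Its remaining part lies in $\mathcal F_0$. Hence $F+X\in\overline{\Sigma_{m'}}$, and Eq. (15) gives
$$n^2\mathrm{OPT}_{m'}^2\le\|R\|^2-B_2^2\Big(\sum_{a\le m}v_a^2-\eta m\Big).$$

Let $S$ be $\alpha$-optimal, and let $S^+\in\overline{\Sigma_{2m}}$ be its part of degree at least $2$. Then $\|R-S^+\|\le\|T-S\|\le\|R\|$. So $\|S^+\|\le2\|R\|_{(2m)}\le CB_2\sqrt m$.

Let $s_1\ge\dots\ge s_m$ be the leading singular values of $(d/n)S_2$, a matrix of rank at most $m$. Von Neumann's trace inequality gives $\langle Q^*,S^+\rangle\le B_2^2\sum_{a\le m}v_as_a$. Expanding $\|R-S^+\|^2$ and using Eq. (15), we get
$$B_2^2\sum_{a\le m}(s_a-v_a)^2+p_3|S_3|^2\le\eta B_2^2m.$$
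Thus the number $s$ of singular values $s_a\ge\frac14$ is at least $(1-\eta)m$. Since $p_3\ge cp_2$, also $|(d/n)S_3|^2\le\eta m$.

Choose $s\times d$ matrices $U,U'$ of operator norm at most $2$ with $(d/n)US_2U'^\top=I$. For a standard Gaussian vector $\xi$, put
$$g_j=\langle\xi,w_j\rangle,\qquad V_j=(d/n)\,b_j\omega(w_j)\,Uw_jw_j^\top U'^\top.$$
In the notation of Lemma C.3, $H_r=(d/n)US_{r+2}[\xi^{\otimes r}]U'^\top$. So $H_0=I$ and $\mathbb E|H_1|^2\le\eta m$. For $r\le m$, we have $|S_{r+2}|\le3n/\sqrt{p_{r+2}}\le d^{C(r+1)}$.

Hence Lemma C.3 applies with $\Lambda=0$, with probability at least $1-\eta$ over $\xi$. Taking expectations as in Eq. (6) gives $\sum_j\min(|w_j|^2,1)\le\eta m$. Therefore all but $\eta m$ points satisfy $|w_j|\le\eta$. $\square$
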